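# The Asymptotically Exact Error Probability of Support Recovery for Orthogonal Matching Pursuit With a Gaussian Measurement Matrix

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We determine, up to a factor $1+o(1)$, the probability that orthogonal matching pursuit fails to recover the support of a $Q$-sparse signal of length $N$ from $L$ Gaussian measurements. The non-zero magnitudes are drawn independently from any fixed law that is bounded away from zero and infinity. The noise is Gaussian with any fixed total signal-to-noise ratio (SNR), or is absent. The formula holds when $Q\to\infty$, $L/Q\to\infty$ and $L/Q=Q^{o(1)}$, uniformly over $N\ge L$, so it covers both the phase transition and vanishing error probabilities. The effect of interference over the iterations reduces to one scalar integral. For uniform and for equal magnitudes above an explicit SNR, we evaluate it in closed form and obtain a Gumbel law for the transition.

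**INDEX TERMS** Compressive sensing, error probability, orthogonal matching pursuit, support recovery.

## I. INTRODUCTION

Compressive sensing recovers a sparse signal from a small number of linear measurements,

$$\mathbf y=\Phi\mathbf s+\mathbf n.\tag{1}$$

Here $\Phi\in\mathbb R^{L\times N}$ has columns $\Phi_j$, the signal $\mathbf s$ has a support $\Lambda$ of size $Q$, and $\mathbf n$ is noise. A standard decoder is orthogonal matching pursuit (OMP) [2], shown in Algorithm 1. When $\Phi$ is drawn at random, its basic performance measure is $P_e=\Pr\{\hat\Lambda\neq\Lambda\}$.

**Algorithm 1** OMP

1. Set $\hat\Lambda=\emptyset$ and $\mathbf r_0=\mathbf y$.
2. For $t=0,\dots,Q-1$, add $\arg\max_j|\langle\Phi_j,\mathbf r_t\rangle|$ to $\hat\Lambda$, and let $\mathbf r_{t+1}$ be the component of $\mathbf y$ orthogonal to the columns indexed by $\hat\Lambda$.
3. Return $\hat\Lambda$.

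For a fixed matrix, guarantees follow from the restricted isometry property [3] or the mutual coherence [4], [5]. For Gaussian matrices, Tropp and Gilbert [6] showed that about $4Q\log N$ noiseless measurements suffice. Fletcher and Rangan [7] lowered this to $2Q\log(N-Q)$ at diverging SNR, and asked about finite SNR and the effect of the dynamic range. Further sufficient conditions and one-sided probability bounds appear in [8], [9]. The time of the first false selection in sequential regression is studied in [10].

Lee, Choi and Hwang [1] sought a formula that predicts $P_e$ itself. Since the residuals are defined recursively, they replaced every residual by $\mathbf y$. The result describes one-step thresholding, and we will see that it can misplace the transition of OMP by a large constant factor.

In this paper we keep the residuals and find $P_e$ with vanishing *relative* error. We assume a Gaussian matrix, independent magnitudes bounded away from zero and infinity, a fixed total SNR (possibly infinite), and a ratio $L/Q$ that diverges more slowly than every power of $Q$. This range includes the usual scaling $L\asymp Q\log N$ with $Q$ a power of $N$. To our knowledge, published results for the interference-limited case are bounds that do not identify the limit of $P_e$ within the transition.

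*Notation:* $\varphi$ and $F$ are the standard normal density and distribution function, and $\bar F=1-F$. Logarithms are natural, and $x^+=\max(x,0)$. The positive constants $c,C$ may change between occurrences, and $x\asymp y$ means $cy\le x\le Cy$. An OU (Ornstein–Uhlenbeck) process is a continuous centered Gaussian process on $\mathbb R$ with covariance $e^{-|\tau-\tau'|}$.

## II. SUPPORT RECOVERY ANALYSIS IN OMP

We first recall the closest earlier prediction, and then state and prove the main result.

### A. CONVENTIONAL ANALYSIS OF SUPPORT RECOVERY

In probabilistic form, the result stated in [1] is the following. It is not used in our proofs.

**Theorem 1 (Lee et al. [1]):** Let $\Phi$ have independent and identically distributed (i.i.d.) centered entries of variance $1/L$. Let the non-zero coefficients be distributed as $S\sim U(s_{\min},s_{\max})$, and let $\mathbf n\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$. In a large system at high SNR,

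$$P_e<\Pr\Big\{\min_{j\le Q}|s_{\min}+\sigma_\eta g_j|\le\max_{k\le N-Q}|\sigma_\kappa g_k'|\Big\},\tag{2}$$

where $g_j,g'_k$ are independent standard normals, $\sigma_\eta^2=s_{\min}^2(Q-1)/L+\sigma^2$, and $\sigma_\kappa^2=Q\,\mathbb ES^2/L+\sigma^2$.

The event in (2) compares the *weakest* correct column with the incorrect ones while all interference is present. OMP only needs its *strongest remaining* column to win, and the interference decreases as it proceeds.

### B. PROPOSED ANALYSIS OF SUPPORT RECOVERY

**Assumption 1:** Write $\delta=L/Q$. The variables $\Phi$, $\mathbf s$ and $\mathbf n$ are independent, and:

- (a) $\Phi$ has i.i.d. $\mathcal N(0,1/L)$ entries, and $\mathbf n\sim\mathcal N(\mathbf 0,(\nu/\delta)\mathbf I)$ for a fixed $\nu\ge0$.
- (b) The non-zero magnitudes are i.i.d. copies of a variable $S$ with a fixed law on $[s_{\min},s_{\max}]\subset(0,\infty)$. The signs are arbitrary.
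- (c) $Q\to\infty$, $\delta\to\infty$, $\log\delta=o(\log Q)$, and $N\ge L$.

The total SNR is $\mathbb ES^2/\nu$. Put $W=\nu+\mathbb ES^2$, $\mu_-=\sqrt{\delta/W}$, $\mu_+=\sqrt{(\delta-1)/\nu}$, and

$$\Psi(\mu,b)=\nu\mu^2+\mathbb E\big[(\mu^2S^2-1)F(b-\mu S)\big].\tag{3}$$

When $\mu s_{\min}>1$, this function increases strictly in $b$ from $\nu\mu^2$ to $W\mu^2-1$. Hence, for large $\delta$, the equation $\Psi(\mu,B(\mu))=\delta-1$ defines $B(\mu)$ on $(\mu_-,\mu_+)$. Let

$$p=\frac2e\int_{\mu_-}^{\mu_+-1}B(\mu)\,\varphi(B(\mu))\,\frac{d\mu}{\mu},\qquad m=\min_{j\le Q}|\mu_+S_j+g_j|,\tag{4}$$

with independent copies $S_j$ of $S$ and independent standard normals $g_j$. If $\nu=0$, set $\mu_+=m=\infty$.

**Theorem 2:** Under Assumption 1, uniformly in $N\ge L$,

$$P_e=(1+o(1))\Big(1-\mathbb E\exp\big\{-(N-Q)\big(p+2\bar F(m)\big)\big\}\Big).\tag{5}$$

*Proof of Theorem 2:* We use five lemmas, proved in Appendices A–E.

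Put $a=\sqrt\delta$ and $\lambda=\log a$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $\exp(-Q^c)$. A quantity is $o(1)$ w.o.p. if, for each fixed $\varepsilon>0$, its modulus is at most $\varepsilon$ w.o.p. Since $a=Q^{o(1)}$, we have $Q^{-c}=o(a^{-C})$ and $\exp(-Q^c)=o(e^{-Ca^2})$. We pass to subsequences when distinguishing cases.

Multiply (1) by $\sqrt L$ and flip columns, so that $\Phi$ is standard Gaussian and $s_j>0$ on $\Lambda$. Write $\mathbf n=s_0\Phi_0$, where $s_0=\sqrt{\nu Q}$ and $\Phi_0$ is another standard Gaussian column. As in [6], [7], run OMP on the columns in $\Lambda$ only. Let $U_t\subseteq\Lambda$ be the indices remaining after $t$ selections, and set

$$\mathbf u_t=\frac{\mathbf r_t}{\|\mathbf r_t\|},\quad \tau_t=\log\frac{\|\mathbf y\|}{\|\mathbf r_t\|},\quad b_t=\max_{j\in U_t}|\langle\Phi_j,\mathbf u_t\rangle|,\quad V_t=\sum_{j\in U_t\cup\{0\}}s_j^2.$$

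The incorrect columns are independent of this run, and $\langle\mathbf u_t,\mathbf u_{t'}\rangle=e^{-|\tau_t-\tau_{t'}|}$. Therefore

$$P_e=\mathbb E\big[1-(1-\hat p)^{N-Q}\big],\qquad \hat p=\Pr\{|Z(\tau_t)|>b_t\text{ for some }t<Q\mid\text{run}\},\tag{6}$$

where $Z$ is an independent OU process.

If $\nu>0$, let $\bar t=Q$. If $\nu=0$, let $\bar t$ be the last $t$ with $V_t\ge wQ$, where $w>0$ is a sufficiently small constant.

**Lemma 1:** The run up to $\bar t$ can be realized with independent OU processes $Z_j$, $j\in\Lambda\cup\{0\}$, independent of $\mathbf s$, such that the $\tau_t$ are stopping times and

$$\langle\Phi_j,\mathbf u_t\rangle=z_j(t):=\mu_ts_j+Z_j(\tau_t),\qquad j\in U_t\cup\{0\}.\tag{7}$$

If $i$ is selected at step $t$, then $\tau_{t+1}=\tau_t-\log\cos\theta$ and

$$\begin{aligned}Z_j(\tau_{t+1})&=\cos\theta\,Z_j(\tau_t)+\sin\theta\,\xi_j,\\ \mu_{t+1}&=\cos\theta\Big(\mu_t+\frac{s_iz_i(t)}{V_{t+1}}\Big)-\frac{\sin\theta}{V_{t+1}}\sum_{j\in U_{t+1}\cup\{0\}}s_j\xi_j.\end{aligned}\tag{8}$$

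Here $\tan\theta=b_t/\omega$ and $\omega^2=(V_{t+1}/V_t)\chi^2_{L-t-1}$. The chi-square variable and the standard normals $\xi_j$ are independent of each other and of the past.

We use (7) to define $z_j(t)$ also after $j$ has been selected.

**Lemma 2:** W.o.p., $\|\mathbf r_t\|=\sqrt{LV_t}\,(1+O(1/a))$ for every $t$, and the following hold for $t\le t'\le\bar t$.

- (a) $\tau_t\le C$ and $\mu_t=L/\|\mathbf r_t\|+O(1)\asymp a$. Also $\mu_0=\mu_-+O(Q^{-1/3})$.
- (b) $\mu_t^2V_t-\sum_{j\in U_t}Z_j(\tau_t)^2=L-Q+O(Q^{0.6})$.
- (c) Each increment of $\tau_t$ is at most $Q^{-0.9}$. Moreover $\tau_{t'}-\tau_t\le C(t'-t)/Q+a^{-10}$, and
$$\log(\mu_{t'}/\mu_t)=(1+O(\lambda/a))(\tau_{t'}-\tau_t)+O(a^{-10}).$$

Let $B_*$ be the minimum of $B$ on $\mathcal D=(\mu_-,\mu_+-\frac12]$. Call $\mu\in\mathcal D$ *critical* if $B(\mu)\le B_*+\lambda^2/a$, and *near-critical* if $B(\mu)\le B_*+2\lambda^2/a$. A step $t$ has either property if $\mu_t$ does. We will use the following condition, which is automatic for $\nu=0$:

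**(H)** Every near-critical point is smaller than $\mu_+-2$.

**Lemma 3:**

- (a) On $\mathcal D$, $\mathbb EF(B(\mu)-\mu S)\ge(\mu s_{\max})^{-2}$ and $B(\mu)\ge\mu s_{\min}-2\sqrt{\log(\mu s_{\max})}$. Also $B_*\asymp a$ and $p\le a^C\varphi(B_*)$.
- (b) Assume (H). Let $\mu$ be near-critical, $\beta=B(\mu)$ and $\rho=\mathbb E\varphi(\beta-\mu S)$. Then $\mu\asymp a$ and $\rho\asymp1/a$. If $|\mu'-\mu|$ and $|b-\beta|$ are at most $a^{-1/2}$, then $\mu'\in\mathcal D$ and
$$\mathbb E\varphi(b-\mu'S)=(1+o(1))\rho,\quad \partial_b\Psi(\mu',b)=(1+o(1))\beta^2\rho,\quad |B(\mu')-\beta|\le a^{-1/3}|\mu'-\mu|.$$
- (c) Under (H), $p\ge a^{-C}\varphi(B_*)$, and non-critical points contribute $o(p)$ to the integral in (4).

Let $t_1$ be the first $t$ with $\mu_t\ge\mu_+-1$ if $\nu>0$, and let $t_1=\bar t$ if $\nu=0$. In the latter case, take $w$ small enough that $\mu_{\bar t}$ exceeds every near-critical point by at least $1$ w.o.p.

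**Lemma 4:** Fix $\varepsilon>0$, and then a sufficiently small $h>0$. The following hold w.o.p., where (b)–(d) assume (H) and $\beta=B(\mu_t)$.

- (a) $b_t\ge B_*-C/a$ for all $t<t_1$.
- (b) $b_t\ge B_*+\lambda^2/(3a)$ for all non-critical $t<t_1$.
- (c) $b_t\ge\beta+(1-\varepsilon)/\beta$ for all near-critical $t$.
- (d) For each critical $t$, some $t'$ satisfies $0\le\tau_{t'}-\tau_t\le h/\beta^2$ and $b_{t'}\le\beta+(1+\varepsilon)/\beta$.

**Lemma 5:** Under (H), the crossing probability in (6), restricted to $t<t_1$, is $(1+o(1))p$ w.o.p.

We also need two rough bounds. On $[0,C]$, for $1\le x\le Ca$ and for $x\asymp a$ respectively,

$$\Pr\{\sup|Z|\ge x\}\le a^C\varphi(x),\tag{9}$$

$$\Pr\{|Z(\tau)|,|Z(\tau')|\ge x\text{ for some }|\tau-\tau'|\ge c/a\}\le e^{-ca}\varphi(x).\tag{10}$$

To obtain them, sample $Z$ at spacing $a^{-10}$. The sampling error is at most $a^{-2}$ outside an event of probability $e^{-a^5}$. Then take a union bound, using $\operatorname{Var}(Z(\tau)\pm Z(\tau'))\le4-c/a$ for (10).

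As $N-Q\to\infty$, we have $1-(1-x)^{N-Q}=(1+o(1))(1-e^{-(N-Q)x})$ uniformly on $[0,1]$. The last function is concave and vanishes at zero. Thus relative approximations of $\hat p$ carry over to $P_e$.

*The noiseless case.* For $t\ge\bar t$, we have $b_tV_t/s_{\min}\ge\sum_{j\in U_t}s_j\langle\Phi_j,\mathbf u_t\rangle=\|\mathbf r_t\|$. Hence $b_t\ge s_{\min}a/(3\sqrt w)$ w.o.p. Since $p\ge e^{-Ca^2}$, a small $w$ makes the contribution of these steps to $\hat p$ at most $Qp^4$. If $p\le Q^{-1/2}$, this is $o(p)$, and Lemma 5 gives (5). Otherwise Lemma 5 shows that both sides of (5) tend to one.

*The noisy case: the weakest column.* Put $R=\sqrt{\log Q}$, $\tau^*=\frac12\log\frac{\delta W}{(\delta-1)\nu}$, and

$$z_j^*=\mu_+s_j+Z_j(\tau^*),\qquad M_j=\sup_{0\le u\le\tau^*}|Z_j(\tau^*-u)-e^{-u}Z_j(\tau^*)|.$$

Realize $m$ as $\min_{j\in\Lambda}|z_j^*|$, attained at $j^*$. The $M_j$ are i.i.d., have Gaussian tails, and are independent of all the $z_k^*$. So the event $\mathcal M=\{M_{j^*}\le\sqrt R\}$ is independent of $m$ and has probability $1-o(1)$.

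Since $\|\mathbf y\|^2=V_0\chi_L^2$ and $\|\mathbf r_Q\|^2=\nu Q\chi^2_{L-Q}$, w.o.p. $\tau_Q=\tau^*+O(Q^{-1/3})$. With $\eta_t=e^{\tau_t-\tau^*}\in[c,1+o(1)]$, Lemma 2(a) gives

$$\mu_t=\eta_t\mu_++O(1),\qquad |z_j(t)-\eta_tz_j^*|\le M_j+C.\tag{11}$$

Let $H(b)=\mathbb EF(b-\mu_+S)$, and define $b^\circ$ by $H(b^\circ)=Q^{-3/4}$. The map $v\mapsto F(F^{-1}(v)+R/5)$ is concave, so Jensen's inequality gives

$$H(b^\circ+R/5)\le Q^{-1/2}.\tag{12}$$

Log-concavity of $F$ gives $H(-b)\le H(b)/2$ for $b\ge1$. Thus $m\le\max(b^\circ,1)$ w.o.p.

Suppose that $b^\circ\le R$. On $\mathcal M$, (11) shows that $b_t\le1.1R$ when $j^*$ is selected. Since $(N-Q)\bar F(1.1R)\to\infty$, both sides of (5) tend to one. We may therefore assume $R<b^\circ\le Ca$ and $m\le b^\circ$.

By (12) and the tails of $M_j$, there is a constant $\gamma\in(0,1/4)$ such that, w.o.p., fewer than $Q^{1-\gamma}$ indices satisfy $z_j^*\le b^\circ+R/5$ or $M_j+C\ge\eta_0R/10$. Let $t_2=Q-\lceil Q^{1-\gamma}\rceil$. Before $t_2$, some remaining index satisfies neither condition. Hence

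$$b_t\ge\eta_t(b^\circ+R/10),\qquad t<t_2.\tag{13}$$

By (11) and (13), $j^*\in U_{t_2}$ on $\mathcal M$.

*The noisy case: late steps.* For $t_1\le t<t_2$, Lemma 2(c) and (11) give $\eta_t=1-O(1/a)$. Then $b_t\ge b^\circ+R/20$, and by (9) these steps contribute $o(\bar F(b^\circ))$ to $\hat p$.

For $t\ge t_2$, use fact (B2) of Appendix B with exponent $\gamma/10$. Each increment of $\tau_t$ is $O(b_t^2/L)$, so $|\tau_t-\tau^*|=O(Q^{-0.8\gamma})$. Lemma 2(b) gives $\mu_t=\mu_++O(Q^{-c})$. Consequently $z_j(t)=z_j^*+O(Q^{-c})$ and $Z(\tau_t)=Z(\tau^*)+O(Q^{-c})$ w.o.p. The crossing probability of these steps is therefore at most $(2+o(1))\bar F(m)$, with equality on $\mathcal M$.

*The noisy case: early steps.* If $B_*\ge b^\circ+1$, then $p$ and the contribution of $t<t_1$ are both $o(\bar F(b^\circ))$, by Lemmas 3(a), 4(a) and (9).

Suppose instead that $B_*<b^\circ+1$. For $\mu\in[\mu_+-2,\mu_+-\frac12]$, Lemma 3(a) gives $H(B(\mu)+2s_{\max})>Q^{-1/2}$. By (12), such a $\mu$ is not near-critical. Thus (H) holds, and the steps $t<t_1$ have crossing probability $(1+o(1))p$.

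The early and final crossing events have negligible intersection. If $m<B_*-\lambda^2/a$, this holds because $p=o(\bar F(m))$. Otherwise apply (10) with $x=B_*-2\lambda^2/a$, noting that $\tau^*-\tau_{t_1}\ge c/a$ by Lemma 2(c).

In both cases, w.o.p. $\hat p\le(1+o(1))(p+2\bar F(m))$, with equality on $\mathcal M$. The exceptional events have probability $o(\bar F(b^\circ))$, and $\mathcal M$ is independent of $m$. Substitution in (6) proves (5). ∎

### C. DISCUSSIONS ON ANALYSIS

The two terms in (5) describe different errors. The term $2\bar F(m)$ accounts for noise hiding the weakest coefficient at the last iteration. The integral $p$ accounts for an incorrect column overtaking all remaining correct columns while interference is still present.

The curve $B$ is where the largest correlation would lie if the selected indices were exactly those with the largest current $z_j$. The $z_j$ fluctuate from step to step, however, so some selected indices fall back below this level. The largest correlation then lies higher by $1/B$, which produces the factor $1/e$ in (4).

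The Brownian description of the *incorrect* columns is due to [7]. Lemma 1 extends it to the correct columns by Gaussian conditioning, a technique familiar from [11]. The proof of Lemma 4 draws on particle systems with removal of the extreme particle [12] and on the link between first passage and optimal stopping [13]. Lemma 5 uses the occupation-time idea of [14].

Theorem 2 does not cover Bernoulli matrices or fixed $Q$, and we give no rate of convergence.

## III. CLOSED-FORM RESULTS

We now evaluate (5) for the signal model of [1] and for equal magnitudes. Put $A=s_{\max}\sqrt{\delta/W}$, and suppose that

$$4\nu s_{\max}^2<Ws_{\min}^2.\tag{14}$$

This says that the total SNR exceeds $4(s_{\max}/s_{\min})^2-1$. It includes the noiseless case.

**Corollary 1:** Let Assumption 1 and (14) hold. In both cases below, $P_e=(1+o(1))(1-e^{-Np})$.

(a) Let $S\sim U(s_{\min},s_{\max})$ with $s_{\min}<s_{\max}$. Then $\kappa=s_{\max}^3/(2W(s_{\max}-s_{\min}))$ exceeds one. With $\bar F(x_*)=1/\kappa$ and $d=\kappa\varphi(x_*)$,

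$$p=(1+o(1))\,\kappa\sqrt{\frac{2}{\pi d^3A}}\;e^{-A^2/2-dA-d^2}.\tag{15}$$

In particular, for fixed $v\in\mathbb R$, $P_e\to1-\exp(-e^{-v})$ when

$$\frac{Ls_{\max}^2}{QW}=2\log N-2d\sqrt{2\log N}-\tfrac12\log(2\log N)+\log\frac{2\kappa^2}{\pi d^3}+2v+o(1).\tag{16}$$

(b) Let $S\equiv s_{\min}=s_{\max}$. Put $\alpha=s_{\max}^2/W$, $x_*=\sqrt{\log(\alpha^2A^2/(8\pi))}$ and $d=x_*+\bar F(x_*)/\varphi(x_*)$. Then

$$p=(1+o(1))\frac{2}{e\sqrt{Ax_*}}\;e^{-(A+d)^2/2}.\tag{17}$$

*Proof:* Write $q=\mu s_{\max}$ and $B(\mu)=q+x$. The equation for $B$ is

$$W\mu^2-\delta=\mathbb E[(\mu^2S^2-1)\bar F(B-\mu S)].\tag{18}$$

(a) We first show that $x$ is bounded at critical points. For $r\in[s_{\min},s_{\max}]$, let $W(r)=\nu+\mathbb E[S^2;S\le r]$. The function $W(r)/r^2$ has the form $c_1r+c_2r^{-2}$ with $c_1>0$, so it is increasing or convex. By (14), its unique maximum is at $s_{\max}$ and its derivative there is positive. The latter statement is $\kappa>1$.

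For $x<0$ and $\mu\le Ca$, take $r=\max(B/\mu,s_{\min})$. Then $(\delta-1)/\mu^2\le W(r)+O(1/a)$, so $\mu r\ge A+ca(s_{\max}-r)-C$. Together with Lemma 3(a), this gives $B\ge A+c|x|-C$. For $x\ge0$, we have $B\ge A+x$.

For bounded $x$, (18) becomes $q^2-A^2=2\kappa(qI_1-2I_2)+O(1/A)$, where

$$I_1=\varphi(x)-x\bar F(x),\qquad I_2=\tfrac12[(1+x^2)\bar F(x)-x\varphi(x)].$$

Hence $dq/dx=-\kappa\bar F(x)+O(1/A)$ and

$$B=A+(x+\kappa I_1)+A^{-1}\big(\tfrac12\kappa^2I_1^2-2\kappa I_2\big)+O(A^{-2}).$$

The strictly convex function $x+\kappa I_1$ is minimized at $x_*$, where its value and its second derivative both equal $d$. At $x_*$, the coefficient of $A^{-1}$ is $(d^2-x_*^2)/2-1$. Laplace's method in (4) gives (15).

(b) Now (18) reads $q^2-1=(A^2-1)/(1-\alpha\bar F(x))$, so $q\ge A+cA\bar F(x)$. Taking $x=x_*$ shows that $B_*\le A+O(\sqrt\lambda)$. With Lemma 3(a), it follows that critical points have $x>0$ and $A\bar F(x)=O(\sqrt\lambda)$. At such points,

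$$B=A+x+\tfrac12\alpha A\bar F(x)+O\big(A\bar F(x)^2+\bar F(x)/A\big).$$

The main term is convex for $x>0$. It has minimum $A+d$ at $x_*$, with second derivative $x_*$. Thus critical points have $|x-x_*|=O(\lambda A^{-1/2})$. In that range the remainder is $o(1/A)$ and $dq/dx=-1+o(1)$. Laplace's method gives (17).

In both cases $p=e^{-(1+o(1))A^2/2}$. For $\nu>0$, a union bound and (14) give

$$\mathbb E\,2\bar F(m)\le Qe^{-\mu_+^2s_{\min}^2/4}\le Qp^{2+c}.$$

This is $o(p)$ if $Np$ is bounded. If $Np\to\infty$, both (5) and $1-e^{-Np}$ tend to one. Finally, (16) gives $Np\to e^{-v}$. ∎

For equal magnitudes without noise, (17) places the transition at

$$L=Q\Big(2\log N-(2+o(1))\sqrt{2\log N\,\log\log N}\Big).$$

This identifies the second-order amount by which the sufficient condition of [7] exceeds what is needed.

By comparison, the usual asymptotics of Gaussian maxima place the transition of the right side of (2) at

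$$\delta=(2+o(1))\Big(\sqrt{W\log N}+\sqrt{(\nu+s_{\min}^2)\log Q}\Big)^2\big/s_{\min}^2.$$

Take $N=2L$ and $s_{\min}/s_{\max}=0.7$, as in [1], with $\nu=0$. Then $\kappa\approx2.28$ and $d\approx0.90$. As $Q\to\infty$, the bound (2) calls for about $6.8$ times as many measurements as OMP needs.

## IV. CONCLUSION

Under Assumption 1, we found the support recovery error probability of OMP up to a factor $1+o(1)$. The proof rests on an exact representation of the residual correlations, a conservation law, and an estimate of the largest correlation to accuracy $o(\sqrt{Q/L})$. Whether (5) also holds for Bernoulli matrices is left open.

## APPENDIX

### A. PROOF OF LEMMA 1

Let $J=U_t\cup\{0\}$, $\mathbf x=(s_j)_{j\in J}$ and $\Pi=\mathbf I-\mathbf x\mathbf x^T/V_t$. Let $P$ project onto the orthogonal complement of the selected columns. We show inductively that, given the past,

$$P\Phi_J=\mathbf u_t\mathbf z^T+\mathbf G\Pi.$$

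Here $\mathbf z=\Phi_J^T\mathbf u_t$, and $\mathbf G$ is standard Gaussian on the $(L-t-1)$-dimensional space orthogonal to $\mathbf u_t$ and the selected columns.

At $t=0$, the matrix $\Phi_J\Pi$ is independent of $\mathbf y=\Phi_J\mathbf x$. The claim follows, with $\mathbf z=\|\mathbf y\|\mathbf x/V_0+\Pi\mathbf Z(0)$ for a standard Gaussian vector $\mathbf Z(0)$ independent of $\mathbf y$. Thus $\mu_0=(\|\mathbf y\|-\langle\mathbf x,\mathbf Z(0)\rangle)/V_0$.

The selected index $i$ is determined by $\mathbf z$. Define $\mathbf x'$ and $\Pi'$ in the same way for $J\setminus\{i\}$, extended by zero. Then $\Pi=\Pi\mathbf e_i\mathbf e_i^T\Pi/\Pi_{ii}+\Pi'$. Write $\mathbf G\Pi\mathbf e_i=\omega\mathbf v$ with $\|\mathbf v\|=1$. The variable $\omega$ has the stated law, $\mathbf G\Pi'$ is independent of $(\omega,\mathbf v)$, and

$$\mathbf G\Pi\mathbf e_j=-\frac{\omega s_is_j}{V_{t+1}}\mathbf v+\mathbf G\Pi'\mathbf e_j,\qquad j\ne i.$$

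Projecting $\mathbf r_t$ off $P\Phi_i=z_i\mathbf u_t+\omega\mathbf v$ gives

$$\|\mathbf r_{t+1}\|=\|\mathbf r_t\|\cos\theta,\qquad \mathbf u_{t+1}=\cos\theta\,\mathbf u_t-\operatorname{sgn}(z_i)\sin\theta\,\mathbf v.$$

By adding independent Gaussian components, write $-\operatorname{sgn}(z_i)\Pi'\mathbf G^T\mathbf v=\Pi'\boldsymbol\xi$ with $\boldsymbol\xi$ standard Gaussian. Since $\omega\sin\theta=|z_i|\cos\theta$,

$$\langle\Phi_j,\mathbf u_{t+1}\rangle=\cos\theta\,(z_j+s_iz_is_j/V_{t+1})+\sin\theta\,(\Pi'\boldsymbol\xi)_j.$$

This is (7)–(8). The part of $\mathbf G\Pi'$ orthogonal to $\mathbf v$ is independent of $\boldsymbol\xi$, which completes the induction.

Use fresh $\xi_j$ for indices already selected. The first line of (8) is the OU transition over a time that is fixed before $\boldsymbol\xi$ is drawn. It can therefore be generated by sampling independent OU processes. ∎

### B. PROOF OF LEMMA 2

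We collect four facts that hold w.o.p. All suprema are over a fixed bounded time interval.

**(B1)** The singular values of $[\Phi_0\ \Phi_\Lambda]$ lie in $\sqrt L\pm3\sqrt Q$. Indeed, those of an $L\times k$ standard Gaussian matrix lie in $\sqrt L\pm(\sqrt k+x)$ with probability at least $1-2e^{-x^2/2}$ [15, Cor. 5.35].

**(B2)** For each fixed $\epsilon>0$ and all $j,\tau,\tau'$,
$$|Z_j(\tau)|\le Q^\epsilon,\qquad |Z_j(\tau)-Z_j(\tau')|\le Q^\epsilon|\tau-\tau'|^{1/2}+Q^{-1}.$$
Also $\sum_j\sup Z_j^2\le CQ$. These follow from Gaussian maximal inequalities and Bernstein's inequality.

**(B3)** Call $j\in\Lambda$ *regular* if $\sup|Z_j|\le\lambda$ and $|Z_j(\tau)-Z_j(\tau')|\le\lambda|\tau-\tau'|^{1/2}+a^{-10}$ for all $\tau,\tau'$. An index is irregular with probability at most $a^Ce^{-c\lambda^2}$. Bernstein's inequality gives
$$\sum_{j\text{ irregular}}(1+\sup Z_j^2)\le Qa^{-20}.$$

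**(B4)** Let $f(s,z)$ be $1$, $s^2$ or $z^2$, and let $g$ be standard normal and independent of $S$. Uniformly in $0\le\mu\le Ca$, $b$ and $\tau$,
$$\sum_{j\in\Lambda}f(s_j,Z_j(\tau))\mathbf 1\{\mu s_j+Z_j(\tau)\le b\}=Q\,\mathbb E[f(S,g);\mu S+g\le b]+O(Q^{2/3}).$$
To see this, round the parameters to multiples of $Q^{-3}$. By (B2), each $\mu s_j+Z_j(\tau)$ moves by $O(1/Q)$. Apply Bernstein's inequality at the polynomially many relevant grid points. The same *grid argument* applies to the counts of path events in Appendix D, also conditionally on the past at a step $t$.

The residual $\mathbf r_t$ is the shortest combination of the columns in (B1) whose coefficients on $U_t\cup\{0\}$ are the $s_j$. This proves the estimate for $\|\mathbf r_t\|$, and hence $\tau_t\le C$ for $t\le\bar t$.

(a) Summing (7) against $s_j$ gives $\|\mathbf r_t\|=\mu_tV_t+\sum_{j\in U_t\cup\{0\}}s_jZ_j(\tau_t)$. The last sum is $O(Q)$ by (B2) and Cauchy–Schwarz, which gives the estimate for $\mu_t$. The formula for $\mu_0$ in Appendix A, with Gaussian and Hoeffding concentration, gives the estimate for $\mu_0$ and also (b) at $t=0$.

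(b) Use (B2) with $\epsilon=0.01$. Then $b_t=O(Q^{0.01})$. W.o.p., at every step,

$$\omega^2=L-t+O(Q^{0.52}),\qquad \sum_{j\in U_{t+1}}\xi_j^2=Q-t+O(Q^{0.52}),\qquad \Big|\sum_{j\in U_{t+1}\cup\{0\}}s_j\xi_j\Big|=O(Q^{0.51}).$$

In particular $\sin^2\theta=O(Q^{0.02}/L)$. Let $K_t$ be the left side of (b) minus $L-Q$. Square both lines of (8), and use the identities

$$\mu_t^2V_{t+1}+2\mu_ts_iz_i=\mu_t^2V_t+z_i^2-Z_i(\tau_t)^2,\qquad z_i^2\cos^2\theta=\omega^2\sin^2\theta.$$

The result is $K_{t+1}=\cos^2\theta\,K_t+G_t+O(Q^{-0.46})$. Here $G_t$ is linear in $\boldsymbol\xi$, so it is conditionally centered Gaussian, and its standard deviation is $O(Q^{0.01})$.

Multiply by $e^{2\tau_{t+1}}$, which is bounded and known before $\boldsymbol\xi$ is drawn, and sum over $t$. The martingale, stopped if the preceding bounds fail, is $O(Q^{0.52})$ w.o.p. This proves (b).

(c) We have $\Delta\tau=\frac12\log(1+z_i^2/\omega^2)=(1+O(a^{-2}))z_i^2/(2L)$, which is at most $Q^{-0.9}$. By (8),

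$$\Delta\log\mu=-\Delta\tau+\frac{s_iz_i}{\mu_tV_{t+1}}+G_t'+O(Q^{-1.9}),$$

where $G_t'$ is conditionally centered Gaussian with standard deviation $O(Q^{-0.99})$. The last two terms sum to $O(Q^{-0.4})$ over every interval, w.o.p.

By (b), $\mu_t^2V_{t+1}=L(1+O(a^{-2}))$. For regular $i$, we also have $z_i=\mu_ts_i(1+O(\lambda/a))$. Then $\Delta\tau=O(1/Q)$, and the second term above is $2(1+O(\lambda/a))\Delta\tau$. Irregular indices contribute $O(a^{-20})$ in total by (B3). ∎

### C. PROOF OF LEMMA 3

(a) On $\mathcal D$, we have $\delta-1-\nu\mu^2\ge1$. By (3), $(\mu s_{\max})^2\mathbb EF(B-\mu S)\ge1$, and a Gaussian tail bound gives the lower bound on $B$. Taking $\mu=(1+c)\mu_-$ with $c$ small, and $b=\mu s_{\max}+C$, gives $\Psi\ge\delta-1$. Hence $B_*\asymp a$. Points $\mu>Ca$ are not near-critical and contribute at most $e^{-a}\varphi(B_*)$ to $p$. The upper bound on $p$ follows.

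(b) For any random variable $X$ and $k=1,2$,

$$\mathbb E|X|^k\varphi(X)\le\lambda^k\,\mathbb E\varphi(X)+a^{-10}.\tag{19}$$

Put $\bar\rho=\rho+a^{-2}$. By (19), the logarithm of $\mathbb E\varphi(b-\mu'S)+a^{-2}$ has gradient $O(\lambda)$. This quantity is therefore $(1+o(1))\bar\rho$ on the stated box. On that box, $\partial_b\Psi=O(a^2\bar\rho)$ and all second derivatives of $\Psi$ are $O(\lambda a^2\bar\rho)$.

The definition of $B_*$ gives $\Psi(\mu',B_*)\le\delta-1$, and this also holds if $\mu'\le\mu_-$. Hence $\Psi(\mu',\beta)\le\Psi(\mu,\beta)+O(\lambda^2a\bar\rho)$. Taylor's theorem at both $\mu'=\mu\pm a^{-1/2}$ now yields

$$\partial_\mu\Psi=O(\lambda^2a^{3/2}\bar\rho)$$

throughout the box. On the other hand, at $(\mu,\beta)$,

$$\partial_\mu\Psi=2\mu\big(\nu+\mathbb E[S^2F(\beta-\mu S)]\big)-\mathbb E[S(\mu^2S^2-1)\varphi(\beta-\mu S)].$$

The two terms have orders $a$ and $a^2\rho$. This forces $\rho\asymp1/a$.

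Using (19) with $X=b-\mu'S$, we get $\partial_b\Psi=(1+o(1))\beta^2\rho$. Thus $|\partial_\mu\Psi|/\partial_b\Psi\le a^{-1/3}$ on the box. The level curve through $(\mu,\beta)$ therefore crosses the box with slope at most $a^{-1/3}$, which proves (b).

(c) By (b), $B=B_*+o(1/a)$ within distance $1/a$ of its minimizer. This gives the lower bound on $p$. Non-critical points contribute at most $a^Ce^{-c\lambda^2}\varphi(B_*)$. ∎

### D. PROOF OF LEMMA 4

*Parts (a) and (b).* Every $j\in U_t$ has $z_j(t)\le b_t$. By Lemma 2(b) and (B4),

$$\mu_t^2\big(\nu+\mathbb E[S^2F(b_t-\mu_tS)]\big)\ge\delta-2,$$

so $\Psi(\mu_t,b_t)\ge\delta-3$. Increase $\mu$ by $C/a$ and $b$ by $Cs_{\max}/a$. This does not decrease $F(b-\mu S)$, and for large $C$ it increases $\Psi$ by at least $2$. Hence

$$b_t\ge B(\mu_t+C/a)-Cs_{\max}/a,\qquad t<t_1.$$

This proves (a). If $B(\mu_t+C/a)\le B_*+\lambda^2/(2a)$, then $t$ is critical by Lemma 3(b). This proves (b).

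*Local coordinates.* Fix a near-critical step $t_0$, and let $\beta,\rho$ correspond to $\mu_{t_0}$. Put

$$n=Q\rho/\beta\asymp Q/a^2,\qquad X_j(t)=\beta(z_j(t)-\beta).$$

Consider the window $|\tau-\tau_{t_0}|\le\lambda^3/a^2$. By Lemmas 2(c) and 3(b), it lies inside $(0,\tau_{t_1})$, and $B(\mu_t)=\beta+o(1/a)$ at all its steps. For fixed values of $\mu$ and $\tau$ in the corresponding range, $\beta(\mu s_j+Z_j(\tau)-\beta)$ has density $(1+o(1))n/Q$ on $[-\lambda^3,\lambda^3]$. All estimates below are uniform in $t_0$.

For $t'\le t$, write $\vartheta=\beta^2(\tau_t-\tau_{t'})$. Then

$$X_j(t)-X_j(t')=\beta s_j(\mu_t-\mu_{t'})+\beta\big(Z_j(\tau_t)-Z_j(\tau_{t'})\big).\tag{20}$$

By Lemma 2(c), the first term lies between $c\vartheta-o(1)$ and $C\vartheta+o(1)$. For regular $j$, the second has modulus at most $\lambda\sqrt\vartheta+o(1)$. If, in addition, $\vartheta=O(\lambda^2)$ and $X_j=O(\lambda^2)$ at either endpoint, then $\mu_ts_j=\beta+O(\lambda)$. In that case the first term is $\vartheta+o(1)$.

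A regular index selected at step $t'<t_1$ has $z_j(t')=b_{t'}$, so $X_j(t')\ge-C\lambda^2$ by (a). Thus (20) gives the following at every step $t$ of the window:

$(*)$ A regular index already selected has $X_j(t)\ge-C\lambda^2$. If $X_j(t)\le\lambda$, it was selected at a lag $\vartheta\le C\lambda^2$.

*A balance equation.* Let $w_j=(\mu_t^2s_j^2-Z_j(\tau_t)^2)/\beta^2$. Restricting to regular indices, define

$$D_t(x)=\frac1n\#\{j\notin U_t:X_j(t)\le x\},\qquad E_t(x)=\frac1n\sum_{j\in U_t,\ X_j(t)>x}w_j.$$

We have $\mathbb E[1-g^2;g\le v]=v\varphi(v)$. By (19), the average of this expression at $v=\beta+x/\beta-\mu_tS$ is $o(1)$. Lemma 2(b) and (B4) therefore give, locally uniformly in $x$,

$$\sum_{j\in\Lambda:\,X_j(t)\le x}w_j-\sum_{j\in U_t}w_j=\frac{Q}{\beta^2}\big[\Psi(\mu_t,\beta+x/\beta)-(\delta-1)+o(1)\big]=nx+o(n).$$

Irregular indices contribute $o(n)$. By $(*)$, there are $O(\lambda^2n)$ indices counted in $D_t(x)$, each of weight $1+O(\lambda/a)$. Those in $E_t(x)$ have weights at least $1-o(1)$. Hence

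$$0\le E_t(x)=D_t(x)-x+o(1).\tag{21}$$

*Part (c).* Fix $h>0$, and take steps $t'<t$ in the window with $\tau_t-\tau_{t'}=h/\beta^2+O(Q^{-0.9})$. Given the past at $t'$, the increments $\beta(Z_j(\tau_{t'}+h/\beta^2)-Z_j(\tau_{t'}))$ are independent Gaussians. When $|Z_j(\tau_{t'})|\le\lambda$, they have mean $o(1)$ and variance $2h+o(1)$.

Indices selected before $t'$ remain selected at $t$. Thus (20) and the conditional grid argument give the following. If $f\ge0$ is fixed, nondecreasing and Lipschitz, and $D_{t'}\ge f-o(1)$ locally uniformly, then

$$D_t(x)\ge\mathbb Ef(x-h+\sqrt{2h}\,g)-o(1)$$

locally uniformly. Also $D_t(x)\ge x^+-o(1)$ by (21). Iterating a fixed number $k$ of times gives $D_{t_0}\ge f_k-o(1)$, where

$$f_0(x)=x^+,\qquad f_{k+1}(x)=\max\{x^+,\ \mathbb Ef_k(x-h+\sqrt{2h}\,g)\}.$$

By induction, $f_k(x)$ is at least the probability that a random walk from $x$ with $\mathcal N(-h,2h)$ increments enters $[1,\infty)$ within $k$ steps. For a standard Brownian motion $\mathcal W$,

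$$\Pr\Big\{\sup_{\vartheta\ge0}(\sqrt2\,\mathcal W(\vartheta)-\vartheta)\ge v\Big\}=e^{-v},\qquad v\ge0.\tag{22}$$

So for $x=1-\varepsilon$, the probability for the walk tends to $e^{-\varepsilon}>x$ as $h\to0$ and $kh\to\infty$. Choose $h,k$ with $f_k(x)>x$. Then (21) gives $E_{t_0}(1-\varepsilon)>0$, which proves (c).

*Part (d).* Let $t_0$ be critical, so that every step of the window is near-critical. By $(*)$ and (c), each index counted in $D_{t_0}(1)$ had $X_j\ge1-o(1)$ at some lag $\vartheta\le C\lambda^2$.

An OU process is reversible. In either time direction from a fixed $\tau$, it solves $dZ=-Z\,du+\sqrt2\,d\mathcal W$ with $\mathcal W$ independent of $Z(\tau)$. For a regular index and $\vartheta\le C\lambda^2$, the drift of $Z$ contributes $o(1)$ to (20). Hence the backward increment of $X_j$ is $-\vartheta+\sqrt2\,\mathcal W_j(\vartheta)+o(1)$, and the forward increment has $+\vartheta$ in place of $-\vartheta$.

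The density estimate, (22) and the grid argument give

$$D_{t_0}(1)\le\int_{-\infty}^1e^{x-1}dx+o(1)=1+o(1).$$

By (21), only $o(n)$ remaining indices have $X_j(t_0)>1$.

During the next $h/\beta^2$ units of time, at least $chn$ indices are selected, by Lemma 2(c). The number of regular indices that start at $X_j\le1$ and exceed $1+\varepsilon$ during this time is at most

$$n\,\mathbb E\Big(h+\sqrt2\max_{[0,h]}\mathcal W-\varepsilon/2\Big)^++o(n),$$

again by the density estimate and the grid argument. For small $h$, this is less than $chn/2$. Some index is therefore selected with $\beta(b_{t'}-\beta)\le1+\varepsilon$. ∎

### E. PROOF OF LEMMA 5

Condition on a run that satisfies Lemmas 2 and 4. Let $I$ be the union of the intervals $[\tau_t,\tau_{t+1})$ over critical steps, and put $\beta(\tau)=B(\mu_t)$ on each. Fix $x\in\mathbb R$. Let $\mathcal O$ be the Lebesgue measure of

$$\{\tau\in I:|Z(\tau)|\ge\beta(\tau)+x/\beta(\tau)\},$$

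and let $T$ be the first point of this set, with $T=\infty$ if it is empty.

Divide the time axis into intervals of length $a^{-2}$. Across each, $\log\mu_t$ increases by $(1+o(1))a^{-2}$. On those that meet the critical set, $B$ varies by $o(1/a)$. The run passes through the whole critical range of $\mu$, and intervals that are only partly critical contribute negligibly, as in Lemma 3(c). Since $\bar F(\beta+x/\beta)=(1+o(1))e^{-x}\varphi(\beta)/\beta$, we obtain

$$\mathbb E\,\mathcal O=(1+o(1))\,e^{1-x}p/B_*^2.\tag{23}$$

Let $\mathcal A=\{T<\infty,\ |Z(T)|\le B_*+\lambda^2/(2a)\}$. By (9), the event $\{T<\infty\}\setminus\mathcal A$ has probability $o(p/a^2)$. On $\mathcal A$, Lemma 3(b) shows that all times within $\lambda^3/a^2$ of $T$ belong to $I$, and that $\beta$ is constant there up to $o(1/a)$. Continuity of $Z$ then gives $|Z(T)|=\beta(T)+x/\beta(T)+o(1/a)$.

Given the past at $T$, the variable $Z(T+u)$ is $\mathcal N(e^{-u}Z(T),1-e^{-2u})$. Since the boundary is always at least $B_*-O(1/a)$, lags $u>\lambda^3/a^2$ contribute $O(e^{-c\lambda^3})$ to the conditional mean of $\mathcal O$. For shorter lags, substitute $\vartheta=B_*^2u$ and use dominated convergence. On $\mathcal A$, the conditional mean is

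$$\frac{1+o(1)}{B_*^2}\int_0^\infty\bar F(\sqrt{\vartheta/2})\,d\vartheta=\frac{1+o(1)}{B_*^2}.$$

As $\mathcal O\le C$, comparison with (23) shows that $\Pr(\mathcal A)$ and $\Pr\{T<\infty\}$ both equal $(1+o(1))e^{1-x}p$.

Non-critical steps contribute $o(p)$ to the crossing probability, by Lemma 4(b) and (9). Lemma 4(c), with $x=1-\varepsilon$, therefore gives the upper bound $(e^\varepsilon+o(1))p$.

For the lower bound, take $x=1+2\varepsilon$. On $\mathcal A$, apply Lemma 4(d) to the first step after $T$. It supplies a step $t'$ within time $(h+o(1))/B_*^2$ at which $b_{t'}\le|Z(T)|-(\varepsilon-o(1))/B_*$. The conditional probability that $|Z(\tau_{t'})|>b_{t'}$ tends to one as $Q\to\infty$ and then $h\to0$. This gives the lower bound $(e^{-2\varepsilon}-o(1))p$. Letting $\varepsilon\to0$ completes the proof. ∎
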